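# Block Length of Efficient Nash Equilibria in the Gaussian Interference Channel with Noisy Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, lower and upper bounds are given on the block length of $\eta$-Nash equilibria ($\eta$-NE) in the two-user Gaussian interference channel with noisy channel-output feedback. Suppose that $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ with $1/2<\alpha<2/3$, that only one transmitter has feedback, and that this feedback is sufficiently noisy. At an equilibrium within a constant of the sum-capacity, that transmitter cannot exceed its no-feedback rate ceiling by more than a constant unless the block length is exponential in a power of the SNR. This holds for arbitrary codes. In an example with $\alpha=3/5$, the ceiling is exceeded by a multiple of $\log\mathrm{SNR}$ for every $\eta>0$, and the least block length that does so at such a sum-rate is $\exp(\mathrm{SNR}^{1/10+o(1)})$. A second feedback link, even one whose SNR vanishes polynomially, makes the block length polynomial in the SNR.

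## I. Introduction

The two-user Gaussian interference channel (GIC) can be operated by a central designer or by two selfish transmitter-receiver pairs. In the first case, the capacity region is known to within a constant gap without feedback [1], with perfect feedback [2], and with noisy feedback [3]. In the second case, the object of interest is the $\eta$-NE region. It is approximated without feedback in [4] and with perfect feedback in [5]. Noisy feedback is treated in [6] for the linear deterministic model. For the GIC, Quintero, Perlaza, Gorce, and Poor [7] give an achievable $\eta$-NE region for $\eta\geq1$, together with a loose impossibility region. They refer to a tighter one in [8], with which no comparison is made here. None of [4]–[7] constrains the block length.

The regions of [4], [6], and [7] place a ceiling on each rate, because a selfish pair fills every signal level that it can use and so interferes with the other pair. Feedback offers a way around this ceiling: a transmitter can test the interference it receives and jam if the test fails.

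This paper determines what that costs in block length. With one feedback link, the cost is exponential. The lower bound rests on an entropy inequality showing that a noisy observer cannot confine a signal to a fine grid, or to any set with a similar entropy profile. With two links, the tested transmitter can be questioned after the fact, and the cost in the example studied here is polynomial.

Several ideas are borrowed. Testing followed by punishment is Radner's review strategy [9], and jamming threats appear in spectrum sharing in [10]. The layering of digits follows [11], and unbiased estimation of polynomial approximations in Gaussian noise is used in [12]. The entropy inequality is modeled on tube-volume and covering bounds derived from Bézout's theorem [13], [14]. Its proof uses the proximal map [15] and displacement interpolation [16]. An analogous exponential gap between interactive and non-interactive verification is known for proofs of proximity [17].

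## II. Decentralized Gaussian Interference Channel with Noisy Feedback

Let $\{i,j\}=\{1,2\}$. At channel use $n$, receiver $i$ and transmitter $i$ respectively observe

$$Y_{i,n}=h_{ii}X_{i,n}+h_{ij}X_{j,n}+Z_{i,n},\qquad \overleftarrow Y_{i,n}=\overleftarrow h_{ii}Y_{i,n}+\overleftarrow Z_{i,n}.\tag{1}$$

All gains are non-negative, all noises are independent standard Gaussian variables, and $\overleftarrow Y_{i,n}$ is available from channel use $n+1$ onward. A longer fixed delay changes nothing below, apart from a few idle channel uses in the constructions. Logarithms are in base two. In a symmetric channel, $\mathrm{SNR}=h_{ii}^2$ and $\mathrm{INR}=h_{ij}^2$.

After removing its own signal and rescaling, transmitter $i$ sees

$$S_{i,n}=X_{j,n}+\gamma_i^{-1/2}G_{i,n},\qquad \gamma_i=\frac{h_{ij}^2\overleftarrow h_{ii}^2}{1+\overleftarrow h_{ii}^2},\tag{2}$$

where $G_{i,n}$ is standard Gaussian and depends only on the noises of pair $i$. If $\gamma_i=0$, it sees nothing.

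A *configuration* $s_i$ consists of a block length $N_i$, a uniform message $W_i\in\mathcal W_i$, a random index $\Omega_i$ of any distribution known only to pair $i$, a causal encoder, and a decoder. Its rate is $\log|\mathcal W_i|/N_i$. Two conventions are adopted.

- As in [4], the configuration is repeated on consecutive blocks with fresh messages and indices. Each block uses only its own observations. (With a single block, a deviating pair could simply outlast the other one.)
- The expected energy in each block is at most $N_i$, whatever the other transmitter sends. The admissible configurations of one pair therefore do not depend on the other.

## III. Game Formulation

Fix $\epsilon>0$. The utility $u_i(s_1,s_2)$ is the rate of $s_i$ if the message error probability of pair $i$ is below $\epsilon$ in every block. Otherwise it is zero.

**Definition 1 ($\eta$-NE).** A pair $(s_1,s_2)$ is an $\eta$-NE with rates $R_i=u_i(s_1,s_2)$ if neither pair can obtain a utility above $R_i+\eta$ by changing only its own configuration. Its *block length* is $\max(N_1,N_2)$.

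Deviations may have any block length.

## IV. Main Results

### A. Achievable $\eta$-Nash Equilibria

For an integer $q$, consider the channel and error threshold

$$h_{11}=h_{22}=q^5,\qquad h_{12}=h_{21}=q^3,\qquad \gamma_1=1,\qquad \epsilon=1/q.\tag{3}$$

Transmitter 1 then sees the interference at the noise level.

**Theorem 1.** *Fix $\eta>0$, $\theta\in(0,1)$, and an integer $m\geq0$. For all large $q$, the channel (3) has an $\eta$-NE with*

$$R_1=(3+\theta)\log q+O(1),\qquad R_2=(3-\theta)\log q+O(1),\tag{4}$$

*whose block length $N$ satisfies*

*(a) $\log N=O(q\log^2q)$, if $\overleftarrow h_{22}=0$;*

*(b) $N\leq2q^{21+m}$, if $\gamma_2=q^{-m}$.*

The proof is in Appendix A. In both cases, the first upper bound on $R_1$ in [7, Theorem 1] gives $R_1\leq3\log q+\eta+1$. The rates (4) thus lie at an unbounded distance from the region of [7]. The linear deterministic region of [6] has the same ceiling of three levels. For $m\geq5$, the feedback SNR of pair 2, as defined in [7], tends to zero.

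### B. Impossibility Region

Let $n_{ij}=\log h_{ij}$ for all $i,j\in\{1,2\}$, and define

$$\begin{aligned}
&t=n_{12}+n_{21}-n_{11}, &&k=\tfrac12\log\max(1,\gamma_1), &&\Lambda=3+\max(n_{11},n_{22}),\\
&\mu=\max(n_{21},n_{22}-n_{12}), &&U_1=n_{11}-n_{22}+\mu, &&\Sigma=n_{12}+\mu.
\end{aligned}$$

The channels considered are those with

$$1\leq n_{12},n_{21}\leq\min(n_{11},n_{22}),\qquad 0<t\leq n_{22}-n_{21}.\tag{5}$$

Here $U_1$ is the ceiling on $R_1$ in the deterministic model of [4]. The quantity $\Sigma$ is, up to a constant, one of the sum-rate bounds of [1].

**Theorem 2.** *There is an absolute constant $c$ with the following property. Assume (5) and $\epsilon\leq1/\Lambda$. Consider an $\eta$-NE of block length at most $N$, and assume that $\overleftarrow h_{22}h_{21}\leq1/(N\Lambda)$, which holds in particular if pair 2 has no feedback. Put*

$$\omega=k+\log\lceil\Lambda+4\log N\rceil .$$

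*If $\omega<t$, then $R_1+R_2\leq\Sigma+c$ and*

$$R_1\leq U_1+\eta+A\,(\Sigma-R_1-R_2+\log A+c),\qquad A=\frac{n_{22}-\omega}{t-\omega}.\tag{6}$$

The proof is in Appendices B and C. Informally, transmitter 1 sees $k$ levels of the other signal, and a block of length $N$ lets it control only about $\log\log N$ more.

**Corollary 1 (Symmetric Channels).** *Let $\mathrm{INR}=\mathrm{SNR}^\alpha$ with $1/2<\alpha<2/3$. Let $\overleftarrow h_{22}=0$, $\epsilon\leq1/\Lambda$, and $\gamma_1\leq\mathrm{SNR}^\kappa$ with $0\leq\kappa<2\alpha-1$. Fix $0<\beta<(2\alpha-1-\kappa)/2$. There is a constant $C=C(\alpha,\beta,\kappa)$ such that, for large SNR, every $\eta$-NE of block length at most $2^{\mathrm{SNR}^\beta}$ satisfies*

$$R_1\leq\tfrac12\log\mathrm{INR}+\eta+C\left(1+(\log\mathrm{INR}-R_1-R_2)^+\right).$$

*Proof.* Here $U_1=\frac12\log\mathrm{INR}$ and $\Sigma=\log\mathrm{INR}$. The difference $t-\omega$ is at least a fixed positive multiple of $\log\mathrm{SNR}$, so $A$ is bounded. ∎

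In this range, $\log\mathrm{INR}$ is the sum-capacity up to a constant, by [1] and inequality (22) below. So for equilibria within a constant of the sum-capacity, the ceiling cannot be raised by more than a constant at these block lengths.

**Corollary 2 (One Link versus Two).** *Fix $\eta>0$ and $\theta\in(0,1)$. Let $N^*$ be the least block length of an $\eta$-NE of (3) satisfying (4), with the $O(1)$ terms bounded by a sufficiently large fixed constant. If $\overleftarrow h_{22}=0$, then*

$$q\,(\log q)^{-O(1)}\leq\log N^*\leq O(q\log^2q).$$

*If $\gamma_2=q^{-m}$ for a fixed integer $m\geq1$, then $q^{m/2-o(1)}\leq N^*\leq2q^{21+m}$.*

*Proof.* The upper bounds are Theorem 1. For (3), $k=0$, $t=\log q$, $U_1=3\log q$, and $\Sigma=6\log q$.

Suppose that Theorem 2 applies. Then (6) gives $\theta\log q\leq A(\log A+O(1))$, so $A$ is at least a constant times $\log q/\log\log q$. Hence $t-\omega=O(\log\log q)$. This bound also holds when $\omega\geq t$, which proves the first claim.

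In the second case, $\overleftarrow h_{22}h_{21}\leq\sqrt2\,q^{-m/2}$. If $N^*\leq q^{m/2}/(2\Lambda)$, Theorem 2 would apply and force the exponential bound, a contradiction. ∎

## V. Conclusions

In the example (3), the achievable region of [7] has been exceeded by an unbounded amount, for every $\eta>0$. With one feedback link, the block length needed to do so near the sum-capacity has been determined up to polylogarithmic factors in its logarithm. With two links it is polynomial. Tightness of Theorem 2 has been shown only for this example. The best form of (6) far from the sum-capacity, and the best polynomial exponent with two links, remain open.

## Notation for the Appendices

For random vectors in $\mathbb R^M$, the symbols $\mathsf h$ and $\mathsf I$ denote differential entropy and mutual information *divided by $M$*, with $M=1$ for scalars. Discrete entropy is $H$, and binary entropy is $H_b$. The Euclidean norm is $|\cdot|$, and $\|Y\|=(\mathbb E|Y|^2/M)^{1/2}$. Put $\mathsf g=\frac12\log2\pi e$. The letters $G,Z,Z',Z^*$ denote fresh standard Gaussian vectors. For any function $f$,

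$$\mathsf h(Y|V)\leq\mathsf g+\log\|Y-f(V)\|,\qquad \mathsf I(X;X+\sigma G|V)\leq\tfrac12\log\Big(1+\frac{\|X-f(V)\|^2}{\sigma^2}\Big).\tag{7}$$

## Appendix A: Proof of Theorem 1

Asymptotic notation refers to $q\to\infty$ with $\eta,\theta,m$ fixed.

### 1) Input distributions

Put $\xi=\eta/10$. Choose $\zeta\in(0,1)$ and a bounded integer random variable $J$ such that

$$\mathbb E[\zeta^2(|J|+1)^2]\leq1,\qquad H(J)+\log\zeta\geq\mathsf g-\xi.$$

For instance, take $J=\lfloor\tilde G/\zeta\rfloor$ with $\zeta$ small, where $\tilde G$ is a truncated Gaussian with second moment below one and entropy at least $\mathsf g-\xi$.

Let $J_1,J_2$ be copies of $J$, and let $a_l,b_l$ be uniform base-$q$ digits, all independent. Two modes are used.

| Mode | $X_1/\zeta$ | $X_2/\zeta$ |
|---|---|---|
| F (free) | $J_1+0.a_1a_2\,0\,0\,a_5a_6\ldots$ | $J_2+0.b_1b_2\,0\,0\,b_5b_6\ldots$ |
| Q (quantized) | $J_1+0.a_1a_2\,0\,a_4a_5a_6\ldots$ | $J_2+0.b_1\,0\,0\,0\,b_5b_6\ldots$ |

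All inputs have power at most one. In mode Q, $X_2$ lies within $\zeta q^{-4}$ of the grid $\mathcal L=(\zeta/q)\mathbb Z$.

Up to an independent additive term, the outputs are as follows.

- In mode F, $Y_1/(\zeta q^5)$ is $J_1+0.a_1a_2b_1b_2a_5\ldots$, and $Y_2$ is symmetric.
- In mode Q, $Y_1/(\zeta q^5)$ is $J_1+0.a_1a_2b_1a_4a_5\ldots$
- In mode Q, $Y_2/(\zeta q^3)$ is $q^2J_2+qb_1+J_1+0.a_1a_2b_5b_6\ldots$

Each fractional part is uniform on $[0,1)$. For large $q$, the integer $q^2J_2+qb_1+J_1$ has entropy $2H(J)+\log q$. Therefore $\mathsf h(Y_i)\geq e_i-2\xi$ in each mode, where

$$e_1^{\rm F}=e_1^{\rm Q}=e_2^{\rm F}=\mathsf g+5\log q,\qquad e_2^{\rm Q}=2\mathsf g+4\log q-\log\zeta.$$

Let $v_i=\mathsf h(q^3X_j+Z_i)$. The interference $q^3X_j$ is a discrete variable with spacing at least $\zeta q$, plus an independent term in $[0,\zeta]$. The discrete part can be recovered through the noise with error probability $e^{-\Omega(q^2)}$. Hence $v_1^{\rm Q}=\log q+O(1)$, and the other three values are $2\log q+O(1)$. Put

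$$C_i=(1-\theta)(e_i^{\rm F}-v_i^{\rm F})+\theta(e_i^{\rm Q}-v_i^{\rm Q}).$$

Then $C_1=(3+\theta)\log q+O(1)$ and $C_2=(3-\theta)\log q+O(1)$.

### 2) Configurations

A block has $q$ epochs. Each epoch has $L\geq q^{20}$ data slots, of which $\lfloor\theta L\rfloor$ are in mode Q and the rest in mode F. In case (b), at most $L/q$ signaling slots follow. Pair $i$ uses a random codebook, contained in $\Omega_i$, with independent entries drawn as above. Its rate satisfies $R_i\in[C_i-4\xi,C_i-3\xi]$.

At the end of each epoch, transmitter 1 runs a test. After a rejection it *punishes*: it sends independent standard Gaussian symbols for the rest of the block. The power constraints hold whatever the other pair does.

Call a mode-Q input $x$ of transmitter 2 *stray* if $|x|\leq\log q$ and $\operatorname{dist}(x,\mathcal L)>\zeta q^{-3}$. The tests will have two properties.

- **(T1)** If pair 2 complies, a test rejects with probability $O(q^{-3})$.
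- **(T2)** Conditionally on the past and on the data inputs of transmitter 2 in the epoch, the test rejects with probability at least $1/2$ whenever at least $L/q$ of these inputs are stray.

Each receiver treats interference as noise and uses threshold decoding. The single-letter information densities have average mean at least $C_i-2\xi-o(1)$. Their second moments are $O(\log^2q)$, since the probability densities involved are at most one and the outputs have power $q^{O(1)}$. By Chebyshev's inequality, the error probability without punishment is $o(1/q)$. By (T1), punishment occurs with probability $O(q^{-2})$. The utilities are thus $R_1$ and $R_2$.

### 3) The test with one link

Let $\lambda=\pi q/\zeta$, $\varpi=q^{-4}$, and $d=\lceil8\lambda\log q\rceil$. Let $p$ be the degree-$d$ Taylor polynomial of $y\mapsto\sin\lambda y$, and put

$$\phi(x)=p\big(\sin(\varpi x)/\varpi\big)^2\geq0.$$

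For $|x|\leq\log q$, the argument of $p$ is within $q^{-8}\log^3q$ of $x$, and the Taylor remainder is at most $(e/8)^d$. Hence $|\phi(x)-\sin^2\lambda x|\leq q^{-6}$ on this interval. It follows that $\phi\leq11q^{-6}$ at compliant inputs and $\phi\geq3q^{-4}$ at stray inputs.

Expand $\phi(x)=\sum_{|l|\leq2d}c_le^{\mathrm il\varpi x}$. Then $\sum|c_l|\leq e^2(\lambda/\varpi)^{2d}$ and $2d\varpi\leq1$. The real function

$$\tau(s)=\sum_lc_l\,e^{l^2\varpi^2/2}\,e^{\mathrm il\varpi s}$$

therefore satisfies $\mathbb E\,\tau(x+G)=\phi(x)$ and $\sup|\tau|\leq2^{O(q\log^2q)}$.

Take $L=\lceil q^{20}(1+\sup\tau^2)\rceil$. Reject if the sum of $\tau(S_{1,n})$ over the mode-Q slots exceeds $2Lq^{-5}$. Given the inputs, this sum has variance at most $L\sup\tau^2$. Its mean is at most $11Lq^{-6}$ under (T1) and at least $3Lq^{-5}$ under (T2). Chebyshev's inequality gives both properties, and $\log N=O(q\log^2q)$.

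### 4) The test with two links

Take $L=q^{20+m}$ and $s=q^{17}$. After the data slots, transmitter 1 announces a uniformly random set of $s$ mode-Q slots. Transmitter 2 replies with the nearest grid point $\hat x_n$ to each of its inputs in those slots.

Both messages have $O(s\log q)$ bits. Each bit is sent as $q^{m+1}$ repetitions of $\pm1$ and is decoded from (2) with error probability at most $e^{-q/2}$. This fits into $L/q$ slots, so $N\leq2q^{21+m}$. Every received reply is interpreted as a list of grid points. Transmitter 1 rejects if, summing over the chosen slots,

$$\sum_n(S_{1,n}-\hat x_n)^2>s\,(1+\zeta^2q^{-7}/4).$$

The data and the announcement of transmitter 1 do not depend on the noises $G_{1,n}$ in the data slots of this epoch. Neither, therefore, do the inputs and the reply of transmitter 2, even if it deviates. Given the inputs, the chosen set, and the decoded reply, the statistic has mean $s+\Delta$ and variance $2s+4\Delta$, where $\Delta=\sum(X_{2,n}-\hat x_n)^2$.

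Under compliance and correct signaling, $\Delta\leq s\zeta^2q^{-8}$. Under (T2), the chosen set contains at least $s/(2q)$ stray inputs with probability $1-O(q/s)$. In that event $\Delta\geq s\zeta^2q^{-7}/2$ for every reply. Chebyshev's inequality bounds both error probabilities by $O(q^{14}/s)=O(q^{-3})$.

### 5) Deviations

Suppose that pair $i$ deviates and obtains utility $R_i'>0$. Let $M$ be a common multiple of the block lengths, and collect the signals, messages, and indices of these $M$ channel uses into vectors. Fano's inequality gives

$$(1-\epsilon)R_i'\leq\mathsf I(W_i;Y_i|\Omega_i)+H_b(\epsilon).$$

It suffices to prove $\mathsf I(W_i;Y_i|\Omega_i)\leq C_i+o(1)$, because then $R_i'\leq R_i+4\xi+o(1)<R_i+\eta$.

Let $\mathcal F_n$ consist of $(W_i,\Omega_i)$, all inputs and noises before time $n$, and, if $i=2$, whether transmitter 1 is punishing. It determines $X_{i,n}$, and

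$$\mathsf h(Y_i|W_i,\Omega_i)\geq\frac1M\sum_n\mathsf h(Y_{i,n}|\mathcal F_n).$$

The compliant codeword has independent entries. So the $n$th term equals $v_i$ in a data slot without punishment, is at least $\mathsf g+3\log q$ under punishment, and is always at least $\mathsf g$.

*Pair 1.* By (7), $\mathsf h(Y_{1,n})\leq\mathsf g+5\log q+\log(\|X_{1,n}\|+2/q)$. The function $P\mapsto\log(\sqrt P+2/q)$ is concave, so the last term averages to at most $o(1)$. Signaling slots contribute $O(q^{-1}\log q)$. This proves the claim.

*Pair 2.* Reveal to the receiver the epoch at which punishment begins in each block. This adds at most $\log(q+1)/N=o(1)$ to the mutual information. Choose $n$ uniformly and give it one of four labels:

- P if transmitter 1 is punishing;
- otherwise F in a mode-F slot;
- otherwise Q in a mode-Q slot with $\operatorname{dist}(X_{2,n},\mathcal L)\leq\zeta q^{-3}$;
- O in all remaining cases.

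By (T2), the expected number of unpunished epochs per block with at least $L/q$ stray inputs is at most two. By the power constraint, $\Pr[|X_{2,n}|>\log q]\leq1/\log^2q$. Including signaling slots,

$$\Pr[\mathrm O]\leq4/q+1/\log^2q.$$

Given $n$ and the punishment state, the label has entropy at most $H_b(\Pr[\mathrm O])=o(1)$. The output entropy may therefore be conditioned on the label at a cost of $o(1)$.

Let $P$ be the conditional power of $X_{2,n}$ given the label. For labels F, P, and O, the conditional output entropy is at most $\mathsf g+5\log q+\log(\sqrt P+2/q)$.

For label Q, let $\bar X$ be the nearest grid point to $X_{2,n}$. Applying (7) to $\bar X$ plus a uniform dither gives

$$H(\bar X|\mathrm Q)\leq\mathsf g+\log(q/\zeta)+\log(\sqrt P+2/q).$$

Also $\mathsf h(Y_{2,n}-q^5\bar X|\mathrm Q)\leq\mathsf g+\log(q^3+q^2+1)$. The conditional output entropy is thus at most $e_2^{\rm Q}+\log(\sqrt P+2/q)+o(1)$.

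Concavity again removes the power terms. Put $w=1-\Pr[\mathrm P]$. The punishment state is constant within an epoch, so $\Pr[\mathrm F]\leq w(1-\theta)+1/L$ and $\Pr[\mathrm Q]\leq w\theta$. Consequently,

$$\mathsf I(W_2;Y_2|\Omega_2)\leq wC_2+2(1-w)\log q+5\Pr[\mathrm O]\log q+o(1)\leq C_2+o(1),$$

where the last step uses $C_2>2\log q$. ∎

## Appendix B: An Entropy Inequality at Three Scales

From here on, $O(1)$ and $c$ denote absolute constants, independent of the dimension $M$. The relations $\lesssim$ and $\gtrsim$ denote inequalities up to such an additive constant.

The first lemma replaces a bounded function of a noisy observation by a random polynomial.

**Lemma 1.** *Let $T:\mathbb R^M\to[0,1]$ be measurable, let $b(x)=\mathbb E\,T(x+G)$, and let $D\geq2$ be an integer. There are real polynomials $P_u$ of total degree at most $D$, depending continuously on $u\in\mathbb R^M$, with the following property. For every $x$ and every multi-index $\beta$ with $|\beta|\leq2$, if $U=x+Z/4$, then*

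$$\big(\mathbb E\,|(\partial^\beta P_U)(x)-\partial^\beta b(x)|^2\big)^{1/2}\leq c\,2^{-D}.$$

*Proof.* The function $b$ extends to an entire function with $|b(x+\mathrm iy)|\leq e^{|y|^2/2}$. Hence

$$\Phi(z,y)=\mathbb E\,b\big(y+\mathrm i(1-z)G/4\big)$$

is holomorphic for $|1-z|<4$ and $y\in\mathbb C^M$. Put $F_z(x,u)=\Phi(z,u+z(x-u))$, so that $F_1(x,u)=b(x)$. The coefficient of $z^l$ in $F_z$ is a real polynomial in $x$ of degree at most $l$. Let $P_u$ be the sum of these coefficients for $l\leq D$.

Let $\mathrm{He}_\alpha$ denote the Hermite polynomials, which satisfy $\mathbb E\,\mathrm{He}_\alpha(G)^2=\alpha!$. Since $\partial^\alpha b(x)=\mathbb E[T(x+G)\mathrm{He}_\alpha(G)]$, Bessel's inequality gives

$$\sum_\alpha(\partial^\alpha b(x))^2/\alpha!\leq1.\tag{8}$$

Let $|z|\leq2$ and $s=(1-z)/4$, so that $|s|\leq3/4$. Taylor expansion and the identity $\mathbb E_G(Z+\mathrm iG)^\alpha=\mathrm{He}_\alpha(Z)$ give

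$$(\partial_x^\beta F_z)(x,U)=z^{|\beta|}\,\mathbb E_G\,\partial^\beta b\big(x+s(Z+\mathrm iG)\big)=z^{|\beta|}\sum_\alpha s^{|\alpha|}\frac{\partial^{\alpha+\beta}b(x)}{\alpha!}\mathrm{He}_\alpha(Z).$$

Termwise integration is allowed. Indeed, by (8) and Cauchy–Schwarz, the Taylor series at increment $y$ is absolutely bounded by $O(1)e^{2|y|^2/3}$, and $\frac23|s|^2<\frac12$.

Now use orthogonality, (8), and $(\alpha+\beta)!/\alpha!\leq(|\alpha|+2)^2$. The second moment of the last display is at most $16\max_l(l+2)^2(9/16)^l=O(1)$. By Cauchy's formula on $|z|=2$, its $l$th coefficient in $z$ has $L^2$ norm $O(2^{-l})$. Summing over $l>D$ proves the lemma. ∎

**Lemma 2.** *If $P$ is a real polynomial of degree at most $D$ on $\mathbb R^M$, then for all $u$ and all $v>0$,*

$$\int\det\!\big(I+(\nabla^2P/D)^2\big)^{1/2}\exp\Big(-\frac{|x-u|^2+|\nabla P|^2}{2v}\Big)dx\leq2^M(2\pi v)^{M/2}.$$

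*Proof.* For a real symmetric matrix $B$, expansion in principal minors gives

$$\det(I+B^2)^{1/2}=|\det(I+\mathrm iB)|\leq\sum_{\mathcal J\subseteq\{1,\ldots,M\}}|\det B_{\mathcal{JJ}}|.$$

Let $F_{\mathcal J}(x)$ have coordinates $\partial_lP(x)$ for $l\in\mathcal J$ and $x_l-u_l$ for $l\notin\mathcal J$. Its Jacobian determinant is $\det(\nabla^2P)_{\mathcal{JJ}}$. By Bézout's theorem, every point has at most $D^{|\mathcal J|}$ nonsingular preimages. The area formula then yields

$$\int D^{-|\mathcal J|}\,|\det(\nabla^2P)_{\mathcal{JJ}}|\,e^{-|F_{\mathcal J}|^2/2v}dx\leq(2\pi v)^{M/2}.$$

Use $|F_{\mathcal J}|^2\leq|x-u|^2+|\nabla P|^2$ and sum over $\mathcal J$. ∎

In the next lemma, $a$ should be read as the expected penalty that a noisy observer imposes on an input. Entropy at a scale $\delta_1<1/D$ can be carried to a finer scale $\delta_2$ at almost no extra penalty.

**Lemma 3.** *Let $(X,\Theta)$ be random, with $X\in\mathbb R^M$ and $\|X\|\leq1$. Let $T(s,\vartheta)$ be measurable with values in an interval of length $\ell$, and put $a(x,\vartheta)=\mathbb E\,T(x+G,\vartheta)$. Let $D\geq2$ be an integer with $2^D\geq M\ell$, and let $0<2\delta_2\leq\delta_1<1/D$. Put*

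$$\hat X=X+\delta_1Z,\qquad A=\frac{\log(D\delta_2)}{\log(D\delta_1)}.$$

*There is a function $X'$ of $(\hat X,\Theta)$ such that, with $\rho=\|X'-\hat X\|^2/\delta_1^2$,*

$$\mathbb E\,a(X',\Theta)\leq\mathbb E\,a(X,\Theta)+M(1-\rho)/2,\tag{9}$$

$$\mathsf h(X'+\delta_2Z'|\Theta)\geq A\big[\mathsf h(\hat X|\Theta)-\log(1+\rho)-c\big].\tag{10}$$

*Proof.* The argument $\Theta$ of $a$ is suppressed. Let $X'$ be a measurably selected minimizer of

$$a(x)+|x-\hat X|^2/(2\delta_1^2).$$

Comparison with $x=X$ gives (9). The function $a$ is smooth with bounded Hessian. The optimality conditions are

$$\hat X=\Gamma(X'),\quad\text{where }\Gamma(x)=x+\delta_1^2\nabla a(x),\qquad\text{and}\qquad B:=\delta_1^2\nabla^2a(X')\succeq-I.$$

Given $\Theta$, the vector $\hat X$ has a density. By Sard's theorem, $\det(I+B)>0$ almost surely.

Adding the optimality inequalities for two selected minimizers $x,y$ gives $\langle x-y,\Gamma(x)-\Gamma(y)\rangle\geq0$. Hence, for $0<s\leq1$, the map $\Gamma_s=(1-s)\,\mathrm{id}+s\Gamma$ is injective on the selected minimizers. By change of variables, $X'$ has a conditional density and

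$$\mathsf h(\Gamma_s(X')|\Theta)=\chi+\tfrac1M\mathbb E\log\det(I+sB),\qquad\chi=\mathsf h(X'|\Theta).\tag{11}$$

The case $s=1$ shows that $\chi>-\infty$, and (7) shows that $\chi<\infty$. For $s>0$, define

$$\psi(s)=\chi+\tfrac1{2M}\mathbb E\log\det(I+s^2B^2).$$

This function is convex in $\log s$. It is now estimated at three points.

*Middle scale.* Since $(1+y)^2\leq2(1+y^2)$, equation (11) with $s=1$ gives

$$\psi(1)\gtrsim\mathsf h(\hat X|\Theta).\tag{12}$$

*Fine scale.* Let $s_0=\delta_2/\delta_1\leq1/2$, and put $X''=\Gamma_{s_0}(X')$. Since $5(1+y)^2\geq1+y^2$ for $y\geq-1/2$, equation (11) gives $\mathsf h(X''|\Theta)\gtrsim\psi(s_0)$.

Put $Y=X'+\delta_2Z'$. Then $\|X''-Y\|^2=\delta_2^2(1+\rho)$. Data processing and (7) give

$$\mathsf h(X''|\Theta)\leq\mathsf I(X';Y|\Theta)+\mathsf h(X''|Y,\Theta)\leq\mathsf h(Y|\Theta)+\tfrac12\log(1+\rho).$$

Thus

$$\mathsf h(X'+\delta_2Z'|\Theta)\gtrsim\psi(s_0)-\tfrac12\log(1+\rho).\tag{13}$$

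*Coarse scale.* Let $s_1=1/(D\delta_1)>1$ and $U=X'+Z^*/4$. For each value of $\Theta$, apply Lemma 1, after an affine rescaling, to $\delta_1a$. Each first or second derivative of $P_U$ at $X'$ has $L^2$ error $O(\ell2^{-D})=O(1/M)$.

Since $\|\delta_1\nabla a(X')\|=\sqrt\rho$, it follows that $\|\nabla P_U(X')\|\leq\sqrt\rho+O(1)$. Likewise, the expected Frobenius distance between $\nabla^2P_U(X')/D$ and $s_1B$ is $O(1)$. By Weyl's eigenvalue inequality, $\frac1{2M}\log\det(I+(\cdot)^2)$ is 1-Lipschitz in this distance.

Apply Gibbs' inequality to the law of $X'$ given $(U,\Theta)$, using as reference measure the integrand of Lemma 2 with $u=U$ and $v=1+\rho$. The preceding estimates give

$$\mathsf h(X'|U,\Theta)+\tfrac1{2M}\mathbb E\log\det(I+s_1^2B^2)\lesssim\tfrac12\log(1+\rho).$$

Moreover $\|X'\|\leq2+\sqrt\rho$, so (7) gives $\mathsf I(X';U|\Theta)\lesssim\frac12\log(1+\rho)$. Adding the two bounds,

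$$\psi(s_1)\lesssim\log(1+\rho).\tag{14}$$

Finally, $A=\log(s_1/s_0)/\log s_1$. Convexity gives $\psi(s_0)\geq A\psi(1)-(A-1)\psi(s_1)$. Substituting (12)–(14) proves (10). ∎

## Appendix C: Proof of Theorem 2

Put

$$M=\operatorname{lcm}(N_1,N_2)\leq N^2,\quad D=\lceil\Lambda+4\log N\rceil,\quad\sigma=2^{-k},\quad\delta_1=2^{-t},\quad\delta_2=1/h_{22}.$$

The hypotheses give $2\delta_2\leq\delta_1<\sigma/D$. All vectors cover $M$ channel uses. Write $X=X_2$ and $V=h_{21}X_1+Z_2$, so that $Y_2=h_{22}X+V$.

### 1) Removing the second link

Replace the feedback of transmitter 2 by the simulated signal $\overleftarrow h_{22}(h_{22}X+Z^*)+\overleftarrow Z_2$. It then behaves as it would against a silent transmitter 1, so its power constraint still holds.

By the chain rule, the relative entropy between the original and modified systems is

$$\tfrac12\overleftarrow h_{22}^2\,\mathbb E|V-Z^*|^2\leq M\overleftarrow h_{22}^2h_{21}^2\leq\Lambda^{-2}\quad\text{nats}.$$

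By Pinsker's inequality, a pair with positive utility now has error probabilities at most $2/\Lambda\leq1/2$. Fano's inequality gives $(1-2/\Lambda)R_i\leq\mathsf I(W_i;Y_i|\Omega_i)+1$, and the right side is at most $\Lambda$. Hence

$$R_i\lesssim\mathsf I(W_i;Y_i|\Omega_i).\tag{15}$$

This is trivial if $R_i=0$. The rest of the proof concerns the modified system. The configuration $s_1$ is unchanged, so pair 2 still cannot obtain more than $R_2+\eta$ against it.

By (2) and $\sigma\leq\gamma_1^{-1/2}$, the channel from an input $x$ to $(X_1,V)$ factors as

$$x\ \longrightarrow\ x+\sigma G\ \longrightarrow\ (X_1,V).\tag{16}$$

### 2) Consequences of reliability

Put $r_1=\mathsf h(V|X)$, $r_2=\mathsf h(h_{12}X+Z_1)$, and $\hat X=X+\delta_1Z$. Given $(W_1,\Omega_1,\overleftarrow Z_1)$, each input of transmitter 1 is a function of past outputs. Therefore $\mathsf h(Y_1|W_1,\Omega_1,\overleftarrow Z_1)=r_2$. Also, $Y_2$ depends on $(W_2,\Omega_2)$ only through $X$. So (15) gives

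$$R_1\lesssim\mathsf h(Y_1)-r_2,\qquad R_2\lesssim\mathsf h(Y_2)-r_1.\tag{17}$$

Let $Y^*=h_{12}X+Z^*$, with fresh noise. Then $\mathsf I(Y_2;Y^*)\leq r_2-\mathsf g$. Estimating $Y_2$ by $h_{22}Y^*/h_{12}$ in (7) gives $\mathsf h(Y_2|Y^*)\lesssim\mu$. Thus

$$\mathsf h(Y_2)\lesssim r_2+\mu.\tag{18}$$

Since $\mathsf h(Y_1)\lesssim n_{11}$, inequalities (17) and (18) imply

$$R_2+r_1\lesssim n_{22}-(R_1-U_1).\tag{19}$$

Next, decompose

$$\mathsf h(Y_1)=\mathsf I(Y_1;\hat X)+\mathsf I(Y_1;V|\hat X)+\mathsf h(Y_1|\hat X,V).$$

The three terms are bounded as follows.

- The first is at most $\mathsf I(X;\hat X)=\mathsf h(\hat X)+t-\mathsf g$.
- The second is at most $\mathsf h(V|\hat X)-\mathsf g$, because $Z_2$ is independent of $(X_1,Y_1,\hat X)$. By (16) and (7), $\mathsf h(V|\hat X)=r_1+\mathsf I(X;V|\hat X)\leq r_1+\frac12$.
- The third is $\lesssim n_{11}-n_{21}$. To see this, estimate $Y_1$ by $h_{11}V/h_{21}+h_{12}\hat X$ and note that $h_{12}\delta_1=h_{11}/h_{21}$.

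Hence

$$\mathsf h(Y_1)\lesssim\mathsf h(\hat X)+r_1+n_{12}.\tag{20}$$

Adding (17), (18), and (20) gives

$$\mathsf h(\hat X)\gtrsim R_1+R_2-\Sigma.\tag{21}$$

Since $\mathsf h(\hat X)\lesssim0$, it follows that

$$R_1+R_2\lesssim\Sigma.\tag{22}$$

The derivation of (22) used only reliability and $k\leq t$.

### 3) A deviation

Let $\Theta=X+\sigma Z_0$, where $Z_0$ is fresh standard Gaussian noise. Let $f(v|\vartheta)$ be the conditional density of $V$ given $\Theta$. It is at most $(2\pi)^{-M/2}$. With $\nu=1+h_{21}^2$, define

$$\phi(v,\vartheta)=\min\Big\{-\log f(v|\vartheta),\ \tfrac M2\log2\pi\nu\Big\},\qquad a(x,\vartheta)=\mathbb E[\phi(V,\vartheta)\,|\,X=x].$$

Here $a$ is defined for every $x$ through the channel (16). It is the Gaussian smoothing, at scale $\sigma$, of a function whose range has length $\ell=\frac M2\log\nu\leq M\Lambda$. In particular $2^D\geq M\ell$. By (16) and (7),

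$$\tfrac1M\mathbb E\,a(X,\Theta)\leq\mathsf h(V|\Theta)\leq r_1+\tfrac12.\tag{23}$$

Apply Lemma 3 to $(X-\Theta)/\sigma$, with scales $\delta_1/\sigma$ and $\delta_2/\sigma$. The resulting value of $A$ is the one in (6). In the original coordinates, the lemma gives an input $X'$ satisfying (9) and

$$\mathsf h(X'+\delta_2Z'|\Theta)+k\geq A\big[\mathsf h(\hat X)-\mathsf h(\Theta)-\log(1+\rho)-c\big].\tag{24}$$

This uses $\mathsf h(\hat X|\Theta)\geq\mathsf h(\hat X)-\mathsf I(X;\Theta)$ and $\mathsf I(X;\Theta)=\mathsf h(\Theta)+k-\mathsf g$.

By (9), $\rho\leq1+2\ell/M\leq2\Lambda$. Since $\delta_1\leq\sigma/\Lambda$ and $\Lambda\geq4$,

$$\|X'-X\|\leq\delta_1(1+\sqrt\rho)\leq\sigma,\qquad\|X'-\Theta\|\leq2\sigma.\tag{25}$$

Send $X'$ against a fresh run of $s_1$, and denote the resulting signals by $X_1'$, $V'$, and $Y'=h_{22}X'+V'$.

*Interference entropy.* For each $\vartheta$, the function $2^{-\phi(v,\vartheta)}e^{-|v|^2/2\nu}$ has integral at most two. Also $\|V'\|^2\leq\nu$, and $V'$ is independent of $\Theta$ given $X'$. Gibbs' inequality, (9), and (23) therefore give

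$$\mathsf h(V'|X')\leq\mathsf h(V'|\Theta)\lesssim\tfrac1M\mathbb E\,a(X',\Theta)\lesssim r_1-\rho/2.\tag{26}$$

*Output entropy.* By (16), (25), and (7), $\mathsf I(X';X_1'|\Theta)=O(1)$. Hence

$$\mathsf h(Y'|\Theta)\geq\mathsf h(Y'|\Theta,X_1')\gtrsim n_{22}+\mathsf h(X'+\delta_2Z'|\Theta).$$

Since $k<t\leq n_{22}-n_{21}$, (25) gives $\|\Theta-Y'/h_{22}\|\leq4\sigma$. So $\mathsf I(\Theta;Y')\gtrsim\mathsf h(\Theta)+k$. Add these two bounds and use (24), $A\geq1$, and $\mathsf h(\Theta)\lesssim0$:

$$\mathsf h(Y')\geq n_{22}+A\big[\mathsf h(\hat X)-\log(1+\rho)-c\big].\tag{27}$$

*Achievability.* The input $X'$ may slightly exceed the power constraint. Use it with probability $p=(1+2\delta_1(1+\sqrt\rho))^{-2}$, and send zero otherwise. By (25), this mixture has power below one.

Against $s_1$, successive periods of length $M$ form a memoryless channel. By the coding theorem with an average cost constraint and the concavity of mutual information, pair 2 can achieve every rate below $p\,\mathsf I(X';Y')$. Since $\mathsf I(X';Y')\leq\Lambda$ and $1-p\leq4(1+\sqrt\rho)/\Lambda$, the equilibrium condition implies

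$$R_2+\eta\geq\mathsf h(Y')-\mathsf h(V'|X')-4(1+\sqrt\rho).\tag{28}$$

### 4) Combining the bounds

Substitute (26) and (27) into (28), and then use (19) and (21). The result is

$$R_1-U_1-\eta\leq A(\Sigma-R_1-R_2+c)+A\log(1+\rho)+4\sqrt\rho-\rho/2.$$

For all $\rho\geq0$, one has $4\sqrt\rho-\rho/4\leq16$ and $A\log(1+\rho)-\rho/4\leq A(\log A+O(1))$. This proves (6). ∎

## References

[1] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[2] C. Suh and D. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Trans. Inf. Theory*, 2011.

[3] V. Quintero, S. M. Perlaza, I. Esnaola, and J.-M. Gorce, "Approximate capacity region of the two-user Gaussian interference channel with noisy channel-output feedback," *IEEE Trans. Inf. Theory*, 2018.

[4] R. Berry and D. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, 2011.

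[5] S. M. Perlaza, R. Tandon, H. V. Poor, and Z. Han, "Perfect output feedback in the two-user decentralized interference channel," *IEEE Trans. Inf. Theory*, 2015.

[6] V. Quintero, S. M. Perlaza, J.-M. Gorce, and H. V. Poor, "Nash region of the linear deterministic interference channel with noisy output feedback," arXiv:1705.04051, 2017.

[7] V. Quintero, S. M. Perlaza, J.-M. Gorce, and H. V. Poor, "Approximate Nash region of the Gaussian interference channel with noisy output feedback," arXiv:1809.06968, 2018.

[8] V. Quintero, Ph.D. thesis, 2017, as cited in [7].

[9] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, 1985.

[10] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, 2007.

[11] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," *Eur. Trans. Telecommun.*, 2008.

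[12] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[13] M. Lotz, "On the volume of tubular neighborhoods of real algebraic varieties," arXiv:1210.3742.

[14] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[15] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, 1965.

[16] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, 1997.

[17] T. Gur and R. D. Rothblum, "Non-interactive proofs of proximity," ECCC Report TR13-078, 2013.
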